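# Polynomial complexity of Cartesian $P_0$ problems with a fixed number of blocks: reduction of the affine case to monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularization methods are known to converge for complementarity problems with the Cartesian $P_0$ property, but the convergence theorems do not bound the work. We study such problems over a product of $m$ closed convex sets in $\mathbb R^n$, in real arithmetic with projection oracles. We assume that the function is Lipschitz continuous and that the Tikhonov trajectory has norm at most $R$. Such an $R$ exists whenever the solution set is nonempty and bounded. Put $L=\log_2((2R+6)/\eta)$. We first show that, after normalization, a natural residual $\eta$ is reached in $(nL)^{O(m)}$ operations. We then show that an affine problem reduces to $(mL)^{O(m)}$ strongly monotone problems over the same set, a number independent of $n$. It can be solved in $n^4(mL)^{O(m)}$ operations, or with $(R+1)\eta^{-1}(mL)^{O(m)}$ matrix–vector products and projections. For fixed $m$, the last rate is optimal among deterministic methods up to logarithmic factors.

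## 1 Variational inequality with Cartesian $P_0$ function

Consider the variational inequality

$$\mathrm{VI}(K,F):\qquad \text{find } x\in K \text{ such that } 0\in F(x)+N_K(x),$$

where $K=K_1\times\cdots\times K_m$, each $K_i\subseteq\mathbb R^{n_i}$ is closed and convex, and $N_K$ is the normal cone. We write $x=(x^1,\dots,x^m)\in\mathbb R^n$. The solutions are the zeros of the natural residual

$$H(x):=x-\Pi_K(x-F(x)),$$

where $\Pi_K$ is the Euclidean projection. Mixed complementarity problems over orthants, second-order cones and semidefinite cones all have this form.

**Definition 1.1** *A function $F$ is Cartesian $P_0$ if, for any $x\ne y$, some $i$ satisfies $x^i\neq y^i$ and $\langle x^i-y^i,F^i(x)-F^i(y)\rangle\ge0$. It has modulus $\alpha>0$ if*

$$\max_i\,\langle x^i-y^i,F^i(x)-F^i(y)\rangle\ge\alpha\|x-y\|^2\qquad\forall x,y.$$

**Assumption A** *$F:\mathbb R^n\to\mathbb R^n$ is Cartesian $P_0$ and $1$-Lipschitz, $0\in K$, and $\|F(0)\|\le1$.*

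Given a Lipschitz constant and a point of $K$, these normalizations are obtained by translation and scaling. We count exact real operations (including square roots), evaluations of $F$, and projections. All constants in $O(\cdot)$ are absolute.

### 1.1 Earlier work

Hayashi [10] studies the regularized smoothing Newton algorithm for Cartesian $P_0$ problems with a nonempty bounded solution set. He notes that this property is monotonicity for one block and the usual $P_0$ property for $n$ blocks. His convergence argument uses weak univalence and gives no rate. We determine how much work suffices between these two extremes.

Polynomial algorithms are known for monotone problems [12, 15] and under the Minty condition [2]. For sufficient linear complementarity problems, there are bounds polynomial in the handicap [11] and in its best diagonal rescaling [5]. None of these classes contains ours, even for $m=3$. For example, $F(x)=(x^3,x^1,x^2)$ on $\mathbb R^3$ is $P_0$, but its matrix is not sufficient, and no positive weighting of its components satisfies the Minty condition. For affine problems on $m$ second-order cones, real algebraic methods [8] apply, with an exponent of $n$ that grows with $m$.

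Several ingredients below have known origins.

- Section 2 combines the ellipsoid method [12] with the nesting of bisections used for fixed points [7, 17].
- Section 3 starts from the fact that, if the maximum of a few quadratic forms is nonnegative, some convex combination has few negative eigenvalues. See Yuan [19], Chen and Yuan [4], and Agrachev and Lerario [1].
- Section 3.3 uses the iteration of Malitsky and Tam [13]. Learning from a failure to converge is an idea of Carmon et al. [3].

To our knowledge, the reduction to monotone problems and the resulting bounds are new, as is the polynomial bound for nonlinear $F$ with blocks of arbitrary size.

### 1.2 Regularization

We use two standard facts. A continuous function with positive modulus has exactly one solution over any product of nonempty closed convex sets [6, Prop. 3.5.10]. A central cut of an ellipsoid in $\mathbb R^\nu$ costs $O(\nu^2)$ operations and multiplies its volume by at most $e^{-1/(2\nu+2)}$ [9]. For $\nu=1$, the cut is a bisection.

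Suppose that $F$ has modulus $\alpha$ and that $\bar x$ solves $\mathrm{VI}(K,F)$. Since each $N_{K_i}$ is monotone, Definition 1.1 gives

$$\|x-\bar x\|\le\|F(x)+\xi\|/\alpha\qquad(x\in K,\ \xi\in N_K(x)).\tag{1.1}$$

In particular, $\|\bar x\|\le\|F(0)\|/\alpha$ when $0\in K$.

Fix $\varepsilon,\delta\in(0,1]$, and put

$$\theta:=\frac{\varepsilon}{4\sqrt m},\qquad\gamma:=\theta^{2m},\qquad\ell:=\log_2\frac4{\varepsilon\delta}.$$

Note that $\log(1/\gamma)=O(m^2\ell)$.

**Lemma 1.1** *Under Assumption A, both $F+\frac\varepsilon2I$ and $F+\varepsilon I$ have modulus $\gamma$.*

**Proof.** Let $x\ne y$. Order the blocks so that $d_i:=\|x^i-y^i\|$ is nonincreasing, and set $d_{m+1}:=0$. Let $k$ be the first index with $d_{k+1}\le\theta d_k$. Then $d_k\ge\theta^{m-1}d_1$.

Let $y'$ agree with $y$ in the first $k$ blocks and with $x$ in the others. The $P_0$ property for $(x,y')$ gives $i\le k$ with $\langle x^i-y^i,F^i(x)-F^i(y')\rangle\ge0$. Moreover, $\|y-y'\|\le\sqrt m\,\theta d_k\le\varepsilon d_i/4$. Hence

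$$\langle x^i-y^i,F^i(x)-F^i(y)\rangle+\frac\varepsilon2d_i^2\ge\frac\varepsilon4d_i^2\ge\frac{\theta^{2m-1}}{\sqrt m}\|x-y\|^2\ge\gamma\|x-y\|^2.\qquad■$$

Thus $\mathrm{VI}(K,F+\varepsilon I)$ has a unique solution $\bar x_\varepsilon$, and $\|\bar x_\varepsilon\|\le1/\gamma$. Sections 2 and 3 compute $\bar x_\varepsilon$ within distance $\delta$. Section 4 returns to the original problem.

## 2 Nested ellipsoid algorithm for nonlinear problems

We first solve an equation $G(p)=0$, where $p$ has blocks of dimensions $\nu_1,\dots,\nu_m\ge1$. Suppose that $G$ is $\Lambda$-Lipschitz with modulus $\alpha$, and that its zero $p^*$ satisfies $\|p^*\|\le R_0$. For $0<\delta\le R_0$, put

$$\kappa:=\Lambda/\alpha,\qquad R_j:=(5\kappa)^jR_0,\qquad\delta_j:=(16\kappa^3)^{1-j}\delta.$$

The function $G$ may be evaluated with error at most $\Lambda\delta_{m+1}$. The following recursive procedure receives the first $j-1$ blocks of $p$, denoted by $a$.

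**Algorithm 1** (Solve$(j,a)$)

> **Step 0** If $j=m+1$, return $a$. Otherwise let $E\subset\mathbb R^{\nu_j}$ be the ball of radius $4\kappa R_{j-1}$ about $0$.
>
> **Step 1** Let $c$ be the center of $E$. If $\|c\|>4\kappa R_{j-1}$, set $\tilde g:=c$ and go to Step 3.
>
> **Step 2** Compute $p:=$ Solve$(j+1,(a,c))$, and let $\tilde g$ be the computed value of $G^j(p)$. If $\|\tilde g\|\le\alpha\delta_j/2$, return $p$.
>
> **Step 3** Update $E$ by the central cut $\langle\tilde g,u-c\rangle\le0$, and go to Step 1.

**Lemma 2.1** *Solve$(1,\emptyset)$ returns a point within $\delta$ of $p^*$. It makes at most $\prod_jO(\nu_j^2\mathcal L)$ cuts and evaluations, where $\mathcal L:=m\log(2\kappa)+\log(R_0/\delta)$. All evaluation points have norm at most $R_m$.*

**Proof.** Let $\psi(a)$ be the point whose first $j-1$ blocks are $a$ and at which $G^i=0$ for all $i\ge j$. It exists and is unique, because fixing blocks preserves the modulus.

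For the pair $\psi(a),\psi(a')$, only an index $i<j$ can give a positive term in Definition 1.1. Hence

$$\|\psi(a)-\psi(a')\|\le\kappa\|a-a'\|.\tag{2.1}$$

Fix $a$ and put $g(u):=G^j(\psi(a,u))$. For the pair $\psi(a,u),\psi(a,u')$, only the index $j$ can give a positive term. Hence

$$\langle u-u',g(u)-g(u')\rangle\ge\alpha\|\psi(a,u)-\psi(a,u')\|^2\ge\alpha\|u-u'\|^2.\tag{2.2}$$

By (2.1), $g$ is $\kappa\Lambda$-Lipschitz. Its zero $u^*$ is the $j$th block of $\psi(a)$.

We prove by descending induction that, if $\|a\|\le R_{j-1}$, the procedure returns a point within $\delta_j$ of $\psi(a)$. The case $j=m+1$ is trivial. Let $j\le m$. Comparing $\psi(a)$ with $p^*$ in (2.1) gives $\|u^*\|\le3\kappa R_{j-1}$. In Step 2 we have $\|(a,c)\|\le R_j$. With $t:=\alpha\delta_j/2$, the induction hypothesis therefore yields

$$\|\tilde g-g(c)\|\le2\Lambda\delta_{j+1}=\frac t{4\kappa^2}=:e.$$

If Step 2 returns $p$, then (2.2) gives $\|p-\psi(a)\|\le\delta_{j+1}+(t+e)/\alpha\le\delta_j$.

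Otherwise $\|\tilde g\|>t$. Put $s:=\|c-u^*\|$. From $\|\tilde g\|\le\kappa\Lambda s+e$ we obtain $s\ge\|\tilde g\|/(2\kappa\Lambda)$, and hence $e\le\alpha s/2$. Consequently,

$$\langle\tilde g,c-u^*\rangle\ge\alpha s^2-es\ge\frac{\alpha s^2}2\ge\frac{\delta_j}{16\kappa^4}\|\tilde g\|.$$

The cut thus retains the ball of radius $\delta_j/(16\kappa^4)$ about $u^*$. This ball lies in the initial ball, so the cuts coming from Step 1 retain it too. Comparing volumes, the procedure returns after $O(\nu_j^2\mathcal L)$ cuts. Multiplying over the levels completes the proof. ■

**Lemma 2.2** *Let $F$ be $\Lambda$-Lipschitz with modulus $\alpha$, let $0\in K$, and let $R_0\ge\max\{\delta,\|F(0)\|/\alpha\}$. A point of $K$ within $\delta$ of the solution $\bar x$ of $\mathrm{VI}(K,F)$ can be computed with*

$$\prod_jO\big(n_j^2\,m\log(2\kappa R_0/\delta)\big),\qquad\kappa=\Lambda/\alpha,$$

*evaluations and projections, and $O(n^2)$ times as many arithmetic operations.*

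**Proof.** Put $\lambda:=\delta/(8\kappa\Lambda R_0)$ and $G:=F+(I-\Pi_K)/\lambda$. The function $I-\Pi_K$ acts blockwise and is monotone and nonexpansive. So $G$ has modulus $\alpha$ and Lipschitz constant $\Lambda+1/\lambda\le9\alpha\kappa^2R_0/\delta$. Since $G(0)=F(0)$, its zero $x^\circ$ has norm at most $R_0$.

For $x':=\bar x-\lambda F(\bar x)$ we have $\Pi_K(x')=\bar x$, and hence $G(x')=F(x')-F(\bar x)$. Using $\|F(\bar x)\|\le2\Lambda R_0$, we get

$$\|x^\circ-\bar x\|\le\|G(x')\|/\alpha+\|x'-\bar x\|\le(\kappa+1)\lambda\|F(\bar x)\|\le\delta/2.$$

Apply Lemma 2.1 with accuracy $\delta/2$, and project the output onto $K$. ■

**Theorem 2.1** *Under Assumption A, a point of $K$ within $\delta$ of $\bar x_\varepsilon$ can be computed with $\prod_{j=1}^mO(m^3n_j^2\ell)$ evaluations and projections, and $O(n^2)$ times as many arithmetic operations.*

**Proof.** By Lemma 1.1, Lemma 2.2 applies to $F+\varepsilon I$ with $\Lambda=2$, $\alpha=\gamma$ and $R_0=1/\gamma$. ■

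## 3 Reduction of affine problems to monotone problems

Throughout this section, $F(x)=Mx+q$ satisfies Assumption A. We put

$$A:=M+\varepsilon I,\qquad B:=M+\tfrac\varepsilon2I.$$

We first show that any small subspace can be removed from the matrix at the price of a low-dimensional outer problem. We then find a small subspace whose removal leaves a matrix that is monotone after scaling.

### 3.1 Removal of a subspace

Let $U=U_1\times\cdots\times U_m$, where $U_i$ is a subspace of $\mathbb R^{n_i}$. Let $P$ be the orthogonal projection onto $U$, and put $Q:=I-P$. Both matrices are block diagonal. For $z=(x,s,v)\in\mathbb R^n\times U\times U$, set

$$r:=Px-s,\qquad\hat x:=Qx+s=x-r,\qquad f:=A\hat x+q,$$

and define

$$\mathcal F_x:=Qf+v+r,\qquad\mathcal F_s:=Pf-v-r,\qquad\mathcal F_v:=-r+\frac\gamma4(v-Pf).\tag{3.1}$$

Here $s$ is a copy of $Px$, and $v$ is a multiplier. We regard $z^i:=(x^i,s^i,v^i)$ as one block, so there are still $m$ blocks.

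**Lemma 3.1** *The function $\mathcal F=(\mathcal F_x,\mathcal F_s,\mathcal F_v)$ is $8$-Lipschitz and has modulus $\Gamma:=\gamma^2/(64m)$.*

**Proof.** We may take $q=0$. The Lipschitz bound follows from $\|A\|\le2$, $\|\hat x\|\le\|z\|$ and $\|r\|\le\sqrt2\|z\|$. Direct expansion gives

$$\langle z^i,\mathcal F^i(z)\rangle=\langle\hat x^i,(A\hat x)^i\rangle+\|r^i\|^2+\frac\gamma4\|v^i\|^2-\frac\gamma4\langle v^i,(A\hat x)^i\rangle.$$

With $t_i:=\|r^i\|^2+\frac\gamma8\|v^i\|^2$, it follows that

$$\langle z^i,\mathcal F^i(z)\rangle\ge\langle\hat x^i,(A\hat x)^i\rangle-\frac\gamma2\|\hat x\|^2+t_i.$$

Let $\pi$ be the maximum of the left side over $i$. Lemma 1.1 gives $\pi\ge\frac\gamma2\|\hat x\|^2$. Also, every $i$ satisfies $t_i\le\pi+3\|\hat x\|^2\le7\pi/\gamma$. Hence

$$\|z\|^2\le3\|\hat x\|^2+2\|r\|^2+\|v\|^2\le\frac{6\pi}\gamma+\frac8\gamma\sum_it_i\le\frac{64m}{\gamma^2}\,\pi.\qquad■$$

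For $p=(s,v)$, we can write $\mathcal F_x=Cx+b$, where

$$C:=QAQ+P,\qquad b:=Q(As+q)+v-s.$$

Taking $s=v=0$ in Lemma 3.1 shows that $C$ has modulus $\Gamma$. Thus the *inner problem*

$$\mathrm{VI}(K,\;Cx+b)\tag{3.2}$$

has a unique solution $X(p)$.

**Proposition 3.1** *Suppose that $\dim U_j=O(m^5\ell)$ for all $j$. A point of $K$ within $\delta$ of $\bar x_\varepsilon$ can be obtained by solving $(m\ell)^{O(m)}$ inner problems, each with $\|b\|\le2^{O(m^3\ell)}$, to accuracy $2^{-O(m^3\ell)}$. Each inner problem entails $O(1)$ further products with $M$ and $n(m\ell)^{O(1)}$ further operations.*

**Proof.** Define $G(p):=(\mathcal F_s,\mathcal F_v)(X(p),p)$, with blocks $p^i=(s^i,v^i)$. Let $\Delta$ denote differences between two points of the form $z=(X(p),p)$. Since $-\mathcal F_x\in N_K(X(p))$, we have $\langle\Delta x^i,\Delta\mathcal F_x^i\rangle\le0$ for every $i$. Lemma 3.1 therefore yields

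$$\max_i\langle\Delta p^i,\Delta G^i\rangle\ge\Gamma\|\Delta z\|^2.$$

Thus $G$ has modulus $\Gamma$. Since $\|\Delta G\|\le8\|\Delta z\|$, we also get $\|\Delta z\|\le(8/\Gamma)\|\Delta p\|$, so $G$ is $(64/\Gamma)$-Lipschitz.

Put $p^*:=(P\bar x_\varepsilon,\,P(A\bar x_\varepsilon+q))$. At $(\bar x_\varepsilon,p^*)$, we have $r=0$, $\mathcal F_x=A\bar x_\varepsilon+q$ and $\mathcal F_s=\mathcal F_v=0$. Hence $X(p^*)=\bar x_\varepsilon$ and $G(p^*)=0$. Moreover, $\|p^*\|\le4/\gamma$.

Apply Algorithm 1 to $G$ with accuracy $\Gamma\delta/16$, omitting blocks with $U_j=\{0\}$. An error in $X(p)$ causes at most eight times that error in $G(p)$. At the final $p$, compute a point of $K$ within $\delta/2$ of $X(p)$. This point is within $\delta$ of $\bar x_\varepsilon$. The bounds follow from Lemma 2.1, since $\nu_j=2\dim U_j$ and $\mathcal L=O(m^3\ell)$. ■

### 3.2 Search for the subspace and the weights

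For $w\in\mathbb R^m$ with positive entries, write $\langle x,y\rangle_w:=\sum_iw_i\langle x^i,y^i\rangle$, with norm $\|\cdot\|_w$. The matrices $P$ and $Q$ are also orthogonal projections for this inner product.

**Definition 3.1** *A witness against $(w,U)$ is a vector $y\in U^\perp$ with $\langle y,By\rangle_w<0$.*

Put $\varphi_i(y):=\langle y^i,(By)^i\rangle$, so that $\langle y,By\rangle_w=\langle w,\varphi(y)\rangle$. Let $J_i$ be the projection onto the $i$th block.

**Algorithm 2** (Search for weights)

> **Step 0** Set $U:=\{0\}$. Let $E\subset\mathbb R^m$ be the ball of radius $2\sqrt m$ about $0$.
>
> **Step 1** While the center $w$ of $E$ lies outside $[\gamma/8,2]^m$, apply the central cut given by a violated bound.
>
> **Step 2** Call a routine that either stops the algorithm or returns a witness $y$ against $(w,U)$. Normalize $y$ so that $\|y\|=1$.
>
> **Step 3** Update $E$ by the central cut $\langle\varphi(y),w'-w\rangle\ge0$. Add to each $U_j$ the $j$th blocks of the vectors $y,\ By,\ B^\top J_1y,\dots,B^\top J_my$. Go to Step 1.

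Step 3 makes later witnesses orthogonal to earlier ones with respect to all $m$ forms. Witnesses can then be added together, and this limits their number.

**Lemma 3.2** *Whatever routine is used in Step 2, Algorithm 2 makes $O(m^4\ell)$ cuts. In particular, $\dim U_j=O(m^5\ell)$ throughout.*

**Proof.** Consider any finite part of a run, with witnesses $y_1,\dots,y_N$. For $t<t'$, Step 3 ensures that

$$\langle y_t,y_{t'}\rangle=\langle y_{t'}^i,(By_t)^i\rangle=\langle y_t^i,(By_{t'})^i\rangle=0\qquad\forall i.$$

For any probability vector $\lambda$, the vector $y:=\sum_t\sqrt{\lambda_t}\,y_t$ therefore has norm one and satisfies $\varphi(y)=\sum_t\lambda_t\varphi(y_t)$. Lemma 1.1 gives

$$\max_i\sum_t\lambda_t\varphi_i(y_t)\ge\gamma.$$

By the minimax theorem, some probability vector $w^*\in\mathbb R^m$ satisfies $\langle w^*,\varphi(y_t)\rangle\ge\gamma$ for all $t$. If $N=0$, take any probability vector.

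Since $\sum_i|\varphi_i(y_t)|\le\|B\|\le3/2$, every point $w'$ of the cube $w^*+[\gamma/8,\gamma/4]^m$ satisfies $\langle w',\varphi(y_t)\rangle>0$ for all $t$. The cube also lies in $[\gamma/8,2]^m$, so it survives all cuts. Comparing volumes bounds the number of cuts by $2m(m+1)\log(32\sqrt m/\gamma)=O(m^4\ell)$. Each witness adds at most $m+2$ dimensions to $U_j$. ■

**Theorem 3.1** *Let $F(x)=Mx+q$ satisfy Assumption A. In $n^3(m\ell)^{O(1)}$ operations one can construct a matrix $\hat C$ with positive definite symmetric part that has the following property: a point of $K$ within $\delta$ of $\bar x_\varepsilon$ is obtained from $(m\ell)^{O(m)}$ approximate solutions of problems $\mathrm{VI}(K,\hat Cx+\hat b)$. The whole computation can be done with $n^4(m\ell)^{O(m)}$ operations and projections.*

**Proof.** In Step 2, apply symmetric Gaussian elimination to the form $x\mapsto\langle Qx,BQx\rangle_w$. In $O(n^3)$ operations this gives a witness or shows that none exists. Stop in the latter case, which occurs by Lemma 3.2.

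For every $x$ and every $U$,

$$\langle x,Cx\rangle_w=\langle Qx,BQx\rangle_w+\tfrac\varepsilon2\|Qx\|_w^2+\|Px\|_w^2.\tag{3.3}$$

Let $W:=\sum_iw_iJ_i$ and $\hat C:=WC$. When there is no witness, (3.3) gives $\langle x,\hat Cx\rangle\ge(\varepsilon\gamma/16)\|x\|^2$. Also $\|\hat C\|\le4$.

Because $K$ is a product, (3.2) is equivalent to $\mathrm{VI}(K,\hat Cx+Wb)$. The first assertion now follows from Proposition 3.1. For the second, solve each of these problems by Lemma 2.2, treating $K$ as a single block. Each solution costs $n^4(m\ell)^{O(1)}$ operations. ■

### 3.3 Dimension-free first-order algorithm

We now avoid factorizations. The following algorithm either solves an inner problem to a given accuracy $\zeta>0$ or finds a witness. Put $h:=1/(24m)$, and let $w\in[\gamma/8,2]^m$.

**Algorithm 3** (Inner iteration)

> **Step 0** Set $x_{-1}=x_0:=0$, $d_0:=0$ and $k:=1$.
>
> **Step 1** Compute
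> $$a_k:=x_{k-1}-h\big(C(2x_{k-1}-x_{k-2})+b\big),\qquad x_k:=\Pi_K(a_k),$$
> and put $d_k:=x_k-x_{k-1}$ and $e_k:=d_k-d_{k-1}$.
>
> **Step 2** If $\|Ce_k-d_k/h\|\le\Gamma\zeta$, return $x_k$.
>
> **Step 3** If both inequalities
> $$\langle d_k,Cd_k\rangle_w\ge\tfrac\varepsilon2\|d_k\|_w^2,\qquad\|Ce_k\|_w\le6m\|e_k\|_w\tag{3.4}$$
> hold, increase $k$ and go to Step 1. Otherwise return the witness constructed in Lemma 3.3.

**Lemma 3.3** *If (3.4) fails, a witness against $(w,U)$ can be computed with $O(m)$ products with $M$.*

**Proof.** If the first inequality fails, then $Qd_k$ is a witness by (3.3).

Suppose that the second fails. Put $D:=QBQ$ and $e:=Qe_k$. The matrix $C-D=\frac\varepsilon2Q+P$ has $w$-norm at most one, so $\|De\|_w>5m\|e\|_w$. By the Cauchy–Schwarz inequality,

$$\|De\|_w^2\le m\sum_{i,j}\|J_iDJ_je\|_w^2.$$

Hence some pair $(i,j)$ satisfies $\|J_iDJ_je\|_w>5\|J_je\|_w$. Since $\|D\|\le3/2$, this forces $w_i>w_j$.

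Let $u$ and $u'$ be $J_je$ and $J_iDJ_je$, each scaled to unit $w$-norm. Both lie in $U^\perp$, and $\langle u',Du\rangle_w>5$. Each of $\langle u,Du\rangle_w$ and $\langle u',Du'\rangle_w$ is at most $3/2$. Moreover, $|\langle u,Du'\rangle_w|\le\frac32\sqrt{w_j/w_i}\le\frac32$. Thus

$$\langle u-u',B(u-u')\rangle_w<\tfrac92-5<0,$$

and $u-u'$ is a witness. ■

**Lemma 3.4** *Algorithm 3 stops within*

$$O\Big(\frac m\varepsilon\log\Big(2+\frac{m\|b\|}{\gamma\Gamma\zeta}\Big)\Big)$$

*iterations. It returns either a witness or a point of $K$ within $\zeta$ of the solution of (3.2).*

**Proof.** The vector $\xi:=(a_k-x_k)/h$ belongs to $N_K(x_k)$, and $Cx_k+b+\xi=Ce_k-d_k/h$. Since $C$ has modulus $\Gamma$, (1.1) shows that a point returned in Step 2 is correct, whatever $w$ is.

Suppose that (3.4) holds at $k$ and $k+1$. In the next three displays, all inner products and norms carry the weights $w$. Blockwise monotonicity of the normal cone gives $\langle a_{k+1}-a_k-d_{k+1},d_{k+1}\rangle_w\ge0$, that is,

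$$\langle e_{k+1}+hC(d_{k+1}-e_{k+1}+e_k),\,d_{k+1}\rangle\le0.$$

Define $V_k:=\|d_k\|_w^2-2h\langle Ce_k,d_k\rangle_w+\frac12\|e_k\|_w^2$. Twice the preceding inequality reads

$$V_{k+1}-V_k+\tfrac12\|e_k\|^2+\tfrac12\|e_{k+1}\|^2+2h\langle Cd_{k+1},d_{k+1}\rangle+2h\langle Ce_k,e_{k+1}\rangle\le0.$$

By (3.4), we have $2h\|Ce_k\|_w\le\frac12\|e_k\|_w$. It follows that

$$V_{k+1}+\tfrac14\|e_{k+1}\|^2+h\varepsilon\|d_{k+1}\|^2\le V_k.$$

The same bound shows that $V_k$ lies between $\frac14$ and $\frac54$ times $\|d_k\|_w^2+\|e_k\|_w^2$, and likewise at $k+1$. Therefore

$$\Big(1+\frac\varepsilon{30m}\Big)V_{k+1}\le V_k.$$

Finally, $V_1\le5\|b\|^2$ and $\|d_k\|^2+\|e_k\|^2\le32V_k/\gamma$. So the test in Step 2 succeeds within the stated number of iterations, unless (3.4) fails first. ■

**Theorem 3.2** *Let $F(x)=Mx+q$ satisfy Assumption A. A deterministic algorithm computes a point of $K$ within $\delta$ of $\bar x_\varepsilon$ using*

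$$\varepsilon^{-1}(m\ell)^{O(m)}$$

*products with $M$ and $M^\top$ and projections onto $K$. It uses $n\varepsilon^{-1}(m\ell)^{O(m)}$ other operations.*

**Proof.** In Step 2 of Algorithm 2, run the reduction of Proposition 3.1 with the current $U$, and solve the inner problems by Algorithm 3. If a witness appears, abandon the reduction and return the witness. If the reduction finishes, stop with its output.

Proposition 3.1 does not require monotonicity, so this output is correct. By Lemma 3.2 there are $O(m^4\ell)$ attempts. Each involves at most $(m\ell)^{O(m)}$ inner problems, and each inner problem takes $O(m^4\ell/\varepsilon)$ iterations by Lemma 3.4. An iteration needs $O(1)$ products and one projection. With orthonormal bases of the $U_j$, a product with $P$ costs $O(nm^5\ell)$ operations. ■

## 4 Complexity for the original problem

Finally, we let $\varepsilon$ tend to zero.

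**Assumption B** *The quantity $R:=\sup_{0<\varepsilon\le1}\|\bar x_\varepsilon\|$ is finite.*

**Lemma 4.1** *Under Assumption A, Assumption B holds if the solution set of $\mathrm{VI}(K,F)$ is nonempty and bounded.*

**Proof.** Let $H_\varepsilon$ be the natural residual for $F+\varepsilon I$. The equation $H_\varepsilon(x)=r$ means that $x$ solves $\mathrm{VI}(r+K,F+\varepsilon I-r)$, so $H_\varepsilon$ is injective. Moreover, $H_\varepsilon\to H$ uniformly on bounded sets. Thus $H$ is weakly univalent.

By [6, Cor. 3.6.5] (Lemma 1.1 of [10]), the zeros of weakly univalent functions sufficiently close to $H$ on a closed unit neighborhood of its nonempty compact zero set lie in that neighborhood. Hence $\bar x_\varepsilon$ is bounded for small $\varepsilon$. For the remaining $\varepsilon$, use $\|\bar x_\varepsilon\|\le1/\gamma$. ■

If $K$ is bounded, then $R\le\max_{x\in K}\|x\|$. If $F$ is monotone, then $R$ is at most the norm of any solution.

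**Theorem 4.1** *Suppose that Assumptions A and B hold. Let $\eta\in(0,1]$ and $L:=\log_2((2R+6)/\eta)$. Without knowing $R$, one can compute $x\in K$ with $\|H(x)\|\le\eta$ and $\|x\|\le R+1$ within each of the following bounds:*

(i) *$(nL)^{O(m)}$ operations, evaluations and projections;*

(ii) *if $F$ is affine, $(mL)^{O(m)}$ approximate solutions of strongly monotone affine problems over $K$, with $n^4(mL)^{O(m)}$ operations and projections in total;*

(iii) *if $F$ is affine, $(R+1)\eta^{-1}(mL)^{O(m)}$ products with $M$ and $M^\top$ and projections.*

**Proof.** The function $H$ is $3$-Lipschitz, and $\|H(\bar x_\varepsilon)\|\le\varepsilon R$. For $k=0,1,\dots$, apply Theorem 2.1, 3.1 or 3.2 with $\varepsilon=\delta=2^{-k}$, until $\|H(x)\|\le\eta$. Each output satisfies $\|x\|\le R+1$ and $\|H(x)\|\le(R+3)\varepsilon$. The process therefore ends with $\varepsilon\ge\eta/(2R+6)$, and $\ell=O(L)$ in every round. ■

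As $\eta\to0$, the outputs remain bounded and all their accumulation points are solutions.

**Remark** The rate in (iii) is optimal up to logarithmic factors for each fixed $m$. Indeed, for any deterministic method using $k$ products, there is a skew-symmetric system of dimension $O(k)$, with $\|M\|\le1$ and a solution of norm at most one, on which the residual remains $\Omega(1/k)$ [14], [18, Sect. 3]. With $K=\mathbb R^n$, such a system satisfies Assumptions A and B for every partition, and $R\le1$.

We close with the problem considered in [10].

**Corollary 4.1** *Consider a mixed second-order cone complementarity problem in which the numbers of cones and of free variables are fixed, while the cone dimensions are arbitrary. Suppose that $F$ satisfies Assumption A and that the solution set is nonempty and bounded. Then a natural residual $\eta$ is reached in a number of operations and evaluations polynomial in $n$ and $\log((R+3)/\eta)$. If $F$ is affine, (ii) and (iii) also hold.*

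**Proof.** Take each cone and each free variable as a block. Projections onto these sets cost $O(n)$ operations. Apply Lemma 4.1 and Theorem 4.1. ■

**Remark** These bounds concern the algorithms above, rather than the Newton algorithm of [10]. The constant $R$ is not bounded here in terms of the solution set alone. The bounds are exponential in $m$; the case $m=n$ includes the $P$-matrix linear complementarity problem, whose polynomial solvability is a long-standing question [16]. The proof of Lemma 3.2 uses linearity, and we do not know whether (ii) or (iii) extends to nonlinear $F$.
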